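# A Short Proof of Asymptotic Normality for the Bias Reducing Projection Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Yi and Zhang (2022) states that their bias reducing projection estimator is asymptotically normal. We prove this theorem, together with the selection result on which it rests, from one concentration event for the design and Markov's inequality for the noise. The six assumptions are unchanged, and our conditions on the threshold and the signal strength are weaker than those the original argument needs. The signal strength condition was printed with a wrong exponent and without a term that the argument uses, and we show that the selection result fails under the printed version. A separate argument removes the lower bound on signal strength altogether when the number of strong signals is $o((n/\log p)^{1/3})$.

**Keywords:** Asymptotic normality, Confidence interval, Debiased Lasso, High-dimensional linear models.

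## 1 Introduction

Debiasing is now a standard way to attach confidence intervals to the Lasso. Zhang and Zhang (2014) and van de Geer et al. (2014) corrected the Lasso along a direction found by nodewise regression. Javanmard and Montanari (2014) obtained the direction from a convex program, which they analyzed by using the population precision matrix as a feasible point. In these works the direction depends on the design alone.

Yi and Zhang (2022), henceforth YZ, let the direction depend also on an estimated set of strong signals. Their bias reducing projection (BRP) estimator thus uses the response twice. A related construction is due to Li et al. (2021), whose basic theorem treats a fixed set containing the strong signals. Theorem 1 of YZ asserts that the BRP estimator is asymptotically normal despite the reuse. Its proof, the only one we know, passes through five lemmas, two corollaries and a selection consistency proposition.

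It is natural to ask how much of this apparatus is needed. We keep the plan of YZ, which is to recover the strong signals and then apply a central limit theorem. We also keep their comparison vector, which up to scale is that of Javanmard and Montanari (2014). The simplifications are as follows.

(i) YZ expand three statistics of a nodewise residual into six empirical averages and carry separate tolerances and probability bounds through the proof. All three statistics are values of one bilinear form, so a single event controls them.

(ii) The resulting bound holds for every candidate set at once, so the bias is controlled without conditioning on the selection.

(iii) The tail bound for the noise follows in one line from the definition of the sub-gaussian norm.

The whole proof is in Sections 6.1 and 6.2. Beyond elementary inequalities it uses only the Berry–Esseen theorem.

One qualification is necessary. The signal strength inequality printed in YZ is weaker than the one their proof uses, and it does not imply their selection result. Our Theorem 1 covers every case in which their argument is valid, and more. Under the printed inequality alone, we prove asymptotic normality only when there are $o((n/\log p)^{1/3})$ strong signals. All formulas and numbering quoted from YZ refer to the preprint version.

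Section 2 recalls the estimator. Section 3 states the main results and compares the conditions. Section 4 treats inference without exact recovery, and Section 5 concludes. Proofs are collected in Section 6.

We write $[p]=\{1,\dots,p\}$ and $e_l$ for the $l$th coordinate vector. The $l_q$ norm is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $|v|_n=n^{-1/2}\|v\|$ for $v\in\mathbb R^n$. The sub-gaussian norm of a random vector $W$ is the supremum of $q^{-1/2}(E|a^\top W|^q)^{1/q}$ over $q\ge1$ and $\|a\|=1$. Throughout, $\lambda=\sqrt{\log p/n}$.

## 2 Projection-based estimator

Consider the model
$$Y=\mathbf X\beta+\epsilon, \tag{1}$$
where $\mathbf X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$ and $\beta$ has at most $s_0\geq 1$ nonzero entries. The errors $\epsilon_i$ are independent of each other and of $\mathbf X$, with common variance $\sigma^2$. Let $\hat\beta$ and $\hat\sigma$ be preliminary estimators, such as the Lasso and its root mean squared residual.

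For $v$ in $\mathcal V_l=\{v\in\mathbb R^n:v^\top X_l=n\}$, define
$$\tilde\beta_l(v)=\frac1n v^\top\Big(Y-\sum_{k\ne l}X_k\hat\beta_k\Big). \tag{2}$$
For $A\subseteq[p]$ put $u_{l,A}(v)=\max_{k\in A\setminus\{l\}}|v^\top X_k|/n$, an empty maximum being zero, and let $u_l=u_{l,[p]}$. With $Z(v)=v^\top\epsilon/(\sigma\|v\|)$, substituting (1) into (2) gives the decomposition of Zhang and Zhang (2014):
$$\frac{\sqrt n(\tilde\beta_l(v)-\beta_l)}{\sigma|v|_n}=Z(v)+R_l(v),\qquad |R_l(v)|\le\frac{u_l(v)\sqrt n\|\hat\beta-\beta\|_1}{\sigma|v|_n}. \tag{3}$$

The procedure of YZ has two stages, with tuning constants $C_0,C_1,C_2,\tau>0$. Write
$$Q_l(v;C)=|v|_n^2+C\lambda^{-2}u_l(v)^2, \tag{4}$$
and let $\hat v_l$ minimize $Q_l(\cdot\,;C_0)$ over $\mathcal V_l$. The first stage selects the surrogate set
$$\mathcal A=\{l:|T_l|>\sqrt{\tau\log p}\},\qquad T_l=\frac{\sqrt n\,\tilde\beta_l(\hat v_l)}{\hat\sigma|\hat v_l|_n}. \tag{5}$$
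Now fix the coordinate $j$ of interest. For $A\subseteq[p]$, let $v_A$ minimize over $\mathcal V_j$ the function
$$F_A(v)=|v|_n^2+\lambda^{-2}\{C_1u_{j,A}(v)^2+C_2u_{j,A^c}(v)^2\}. \tag{6}$$
The BRP estimator is $\tilde\beta_j(\tilde v_j)$ with $\tilde v_j=v_{\mathcal A}$.

These are programs (10) and (8) of YZ with the ancillary variables eliminated. By strong convexity, the minimizers exist and are unique as soon as no column of $\mathbf X$ vanishes. The vectors $\hat v_l$, and $v_A$ for nonrandom $A$, are functions of $\mathbf X$ alone.

## 3 Asymptotic theory

### 3.1 Surrogate set

We work under the six assumptions of YZ.

**Assumption 1.** *For a nonrandom set $\mathcal B\subseteq[p]$ and $0\le d_0<d_1$, we have $\sqrt n|\beta_l|\le\sigma\sqrt{d_0\log p}$ when $l\notin\mathcal B$, and $\sqrt n|\beta_l|\ge\sigma\sqrt{d_1\log p}$ when $l\in\mathcal B$.*

**Assumption 2.** *The vector $\epsilon$ has mean zero and sub-gaussian norm at most $\kappa_\epsilon$.*

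**Assumption 3.** $\sqrt n\|\hat\beta-\beta\|_1=O_p(s_0\sqrt{\log p})$.

**Assumption 4.** $\hat\sigma/\sigma\to1$ *in probability.*

**Assumption 5.** *The rows $x_1,\dots,x_n$ of $\mathbf X$ are i.i.d. with mean zero and sub-gaussian norm at most $\kappa$. Their covariance matrix $\Sigma$ has smallest eigenvalue at least $\Lambda>0$.*

**Assumption 6.** $s_0\log p/\sqrt n\to0$.

Limits are taken as $n,p\to\infty$ with $\sigma,\kappa,\kappa_\epsilon,\Lambda,d_0,d_1$ and the tuning constants fixed. In particular $\lambda\to0$. When a hypothesis is a strict inequality between quantities depending on $n$, the gap is understood to stay bounded away from zero.

Let $\Omega=\Sigma^{-1}$, $D=\max_l\Sigma_{ll}$ and $\omega=\max_l\Omega_{ll}$. Assumption 5 gives $\Lambda\le D\le2\kappa^2$ and $1/D\le\omega\le1/\Lambda$. Set
$$b=\frac{\sqrt{2e}\,\kappa_\epsilon}{\sigma},\qquad V=\omega\Big(1+\frac{81C_0\kappa^4}{\Lambda}\Big),\qquad\rho=\frac{\log\max(|\mathcal B|,1)}{\log p}\in[0,1]. \tag{7}$$
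We require the threshold to separate the weak signals from the strong ones:
$$\sqrt\tau-\sqrt{d_0D}>b, \tag{8}$$
$$\sqrt{d_1/V}-\sqrt\tau>b\sqrt\rho. \tag{9}$$

**Proposition 1.** Under Assumptions 1–6 and (8), $P(\mathcal A\subseteq\mathcal B)\to1$. If (9) also holds, then $P(\mathcal A=\mathcal B)\to1$.

### 3.2 Bias reducing projection (BRP) estimator

The following is the main theorem of YZ, with (8) and (9) as its numerical conditions.

**Theorem 1.** Let Assumptions 1–6, (8) and (9) hold, and suppose that for some $\delta>0$,
$$\|\tilde v_j\|_{2+\delta}/\|\tilde v_j\|\to0\quad\text{in probability}. \tag{10}$$
Then
$$\frac{\sqrt n\,(\tilde\beta_j(\tilde v_j)-\beta_j)}{\hat\sigma n^{-1/2}\|\tilde v_j\|}\xrightarrow{d}N(0,1). \tag{11}$$
Consequently the interval $\tilde\beta_j(\tilde v_j)\pm z_{1-\alpha/2}\hat\sigma\|\tilde v_j\|/n$ covers $\beta_j$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

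**Remark 1.** YZ assume that the convergence in (10) is almost sure. As in their theorem, neither sparsity of $\Omega$ nor Gaussian errors are required.

### 3.3 Comparison with the original conditions

In our notation, the numerical conditions of YZ are
$$\sqrt\tau-\sqrt{d_0D}>4b,\qquad\sqrt{d_1/M}>\sqrt\tau. \tag{12}$$
The first is printed in squared form and used with the sign shown here. It implies (8). The second needs two corrections.

First, $M$ is meant to bound $\max_l|\hat v_l|_n^2$. The bound that YZ derive in their (36) and (37) is, up to arbitrarily small tolerances,
$$M^*=\omega^2\Big\{64e^2C_0\kappa^4\big(1+\sqrt{D/\Lambda}\big)^2+\max_l\Omega_{ll}^{-1}\Big\}. \tag{13}$$
The printed $M$ has $\omega^{-2}$ in place of $\omega^2$.

Second, their proof of Proposition 1 ends with a union bound over $\mathcal B\setminus\{j\}$. With $g=\sqrt{d_1/M^*}-\sqrt\tau$, this bound is at best $p^{\rho-g^2/(16b^2)+o(1)}$. For it to vanish one needs
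$$\sqrt{d_1/M^*}-\sqrt\tau\ge4b\sqrt\rho-o(1). \tag{14}$$
When $\log s_0=o(\log p)$, this follows from $g>0$. In general it does not.

**Corollary 1.** Let Assumptions 1–6 and (10) hold, together with (12) for $M=M^*$. Then (8) and (9), and hence (11), hold in either of the following cases:

1. condition (14) is satisfied;
2. $C_0D\ge1/100$.

The first case contains everything that the original argument establishes. The second shows that (14) can be dropped unless $C_0$ is very small. It includes the choice $C_0=2$ with unit-variance covariates that YZ use in their simulations.

Neither correction is an artifact of the method of proof.

**Proposition 2.** Under Assumptions 1–6 and (12), it is possible that $P(\mathcal A\setminus\{j\}=\mathcal B\setminus\{j\})\to0$. This occurs (a) with the printed $M$ and $|\mathcal B|=1$, and (b) with $M=M^*$ and a small $C_0$.

## 4 Inference without exact recovery

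Proposition 2 refutes the printed selection result, but not the asymptotic normality. In both of its examples the next theorem applies. The reason is that all the directions $v_A$ with $A\subseteq\mathcal B$ are close to each other, so it does not matter which strong signals are missed.

**Theorem 2.** Let Assumptions 1–6, (8) and (10) hold. If $|\mathcal B|^3\log p=o(n)$, then (11) holds, with no further condition on $d_1$.

**Remark 2.** Theorem 2 proves the statement of YZ under (12) with the printed $M$ whenever $|\mathcal B|^3\log p=o(n)$. If this rate condition and (9) both fail, neither their argument nor ours applies, and we make no claim.

## 5 Concluding remark

The results of this note can be summarized as follows.

- Selection consistency and asymptotic normality for the BRP estimator follow from two elementary lemmas, with better constants than in the original argument.
- The printed signal strength condition must be corrected for exact recovery to hold.
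- Exact recovery is not needed for valid inference when $|\mathcal B|^3\log p=o(n)$.

It would be interesting to know whether Assumption 6 alone can replace the last rate condition.

## 6 Technical details

Sections 6.1 and 6.2 contain the complete proof of Theorem 1 and use nothing from the later sections.

### 6.1 Concentration inequalities

**Lemma 1.** *Under Assumptions 5 and 6, for each fixed $C>0$ and uniformly in $l\in[p]$,*
$$\min_{v\in\mathcal V_l}Q_l(v;C)\le\omega\Big(1+\frac{81C\kappa^4}{\Lambda}\Big)+o_p(1),\qquad\sup_{v\in\mathcal V_l}|v|_n^{-2}\le D+o_p(1).$$

**Proof of Lemma 1.** For unit vectors $a,a'$ let $\xi=(a^\top x_1)(a'^\top x_1)/\kappa^2$. By the Cauchy–Schwarz inequality, $E|\xi|^q\le(2q)^q$. Since $q^q\le e^qq!$, for $|t|$ below an absolute constant we have
$$\log Ee^{t(\xi-E\xi)}\le Ee^{t\xi}-1-tE\xi\le\sum_{q\ge2}\frac{(2q|t|)^q}{q!}=8t^2+O(|t|^3)\le9t^2.$$
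Let $\hat\Sigma=\mathbf X^\top\mathbf X/n$. The exponential Markov inequality with $t=\pm\lambda/2$ shows that, for any fixed $a,a'\in\mathbb R^p$, the bound
$$|a^\top(\hat\Sigma-\Sigma)a'|\le9\kappa^2\lambda\|a\|\|a'\| \tag{15}$$
fails with probability at most $2p^{-9/4}$. Hence, with probability at least $1-8p^{-1/4}$, (15) holds for all $a,a'$ among the $2p$ vectors $e_l$ and $\Omega e_l$. We work on this event.

Take $w=\mathbf X\Omega e_l$. Since $\Sigma\Omega e_l=e_l$ and $\|\Omega e_l\|^2\le\omega/\Lambda$, (15) gives
$$u_l(w)\le9\kappa^2\lambda\sqrt{\omega/\Lambda},\qquad|w|_n^2\le\omega+O(\lambda),\qquad w^\top X_l/n=1+O(\lambda).$$
Multiplying $w$ by a factor $1+O(\lambda)$ puts it in $\mathcal V_l$, which proves the first claim. For the second, every $v\in\mathcal V_l$ satisfies $1\le|v|_n|X_l|_n$, and $|X_l|_n^2\le D+O(\lambda)$ by (15). ♢

**Lemma 2.** *Let Assumption 2 hold and let $v\ne0$ be a function of $\mathbf X$.*

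1. *$P(|Z(v)|>bt)\le e^{-t^2}$ for all $t\ge1$.*
2. *If $\|v\|_\infty/\|v\|\to0$ in probability, then $Z(v)\xrightarrow{d}N(0,1)$.*

**Proof of Lemma 2.** Condition on $\mathbf X$. Markov's inequality with the moment $q=2t^2$ bounds the probability in part 1 by $\{\kappa_\epsilon\sqrt q/(\sigma bt)\}^q=e^{-t^2}$.

For part 2 we use the Berry–Esseen theorem [Feller (1971), Section XVI.5]. It says that a sum of independent centered variables with total variance one has Kolmogorov distance from $N(0,1)$ at most an absolute constant times the sum of the third absolute moments. Given $\mathbf X$, this sum is at most a constant times $\|v\|_3^3/\|v\|^3\le\|v\|_\infty/\|v\|$. The last ratio is bounded by one and tends to zero in probability, so its expectation tends to zero. ♢

### 6.2 Technical details in Sections 3.1 and 3.2

We first bound all the remainders at once. Apply Lemma 1 with $C=C_0$ and with $C=C_1+C_2$, noting that $F_A\le Q_j(\cdot\,;C_1+C_2)$. Uniformly in $l\in[p]$ and $A\subseteq[p]$, we obtain
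$$Q_l(\hat v_l;C_0)\le V+o_p(1),\qquad F_A(v_A)=O_p(1). \tag{16}$$
In particular $u_l(\hat v_l)$ and $u_j(v_A)$ are uniformly $O_p(\lambda)$. By (3), the second part of Lemma 1 and Assumptions 3 and 6,
$$\max_l|R_l(\hat v_l)|+\max_A|R_j(v_A)|=O_p(s_0\log p/\sqrt n)=o_p(1). \tag{17}$$

**Proof of Proposition 1.** By (3) and (17), uniformly in $l$,
$$\frac{\hat\sigma}{\sigma}T_l=\frac{\sqrt n\beta_l}{\sigma|\hat v_l|_n}+Z(\hat v_l)+o_p(1). \tag{18}$$
By (16) and Lemma 1, $|\hat v_l|_n^{-2}$ lies between $1/V-o_p(1)$ and $D+o_p(1)$.

Let $L\subseteq[p]$ be nonrandom with $|L|\le p^\theta$, and fix $\eta>0$. For large $p$, Lemma 2 and a union bound give
$$P\Big(\max_{l\in L}|Z(\hat v_l)|>b(\sqrt\theta+\eta)\sqrt{\log p}\Big)\le p^{-\eta^2}\to0.$$
Take $(L,\theta)=(\mathcal B^c,1)$ and $(\mathcal B,\rho)$. With Assumptions 1 and 4, (18) yields
$$\max_{l\notin\mathcal B}\frac{|T_l|}{\sqrt{\log p}}\le\sqrt{d_0D}+b+o_p(1),\qquad\min_{l\in\mathcal B}\frac{|T_l|}{\sqrt{\log p}}\ge\sqrt{d_1/V}-b\sqrt\rho-o_p(1).$$
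With probability tending to one, the first bound is below $\sqrt\tau$ under (8), and the second is above $\sqrt\tau$ under (9). ♢

**Proof of Theorem 1.** By (3) and (17), the statistic in (11) equals $(\sigma/\hat\sigma)\{Z(\tilde v_j)+o_p(1)\}$. By Proposition 1, $\tilde v_j=v_{\mathcal B}$ with probability tending to one. Since $\|\cdot\|_\infty\le\|\cdot\|_{2+\delta}$, (10) gives $\|v_{\mathcal B}\|_\infty/\|v_{\mathcal B}\|\to0$ in probability. The vector $v_{\mathcal B}$ is a function of $\mathbf X$, so $Z(v_{\mathcal B})\xrightarrow{d}N(0,1)$ by Lemma 2. Assumption 4 and Slutsky's theorem give (11). ♢

### 6.3 Technical details in Section 3.3

**Proof of Corollary 1.** Only (9) needs checking. Put $y=C_0\kappa^4/\Lambda$. From $\omega D\ge1$, $\max_l\Omega_{ll}^{-1}\ge1/\omega$ and $64e^2>472$, we get
$$M^*\ge\omega(1+472y)\ge\omega(1+81y)=V.$$
In the first case, $\sqrt{d_1/V}-\sqrt\tau-b\sqrt\rho\ge3g/4-o(1)$, and $g$ is bounded away from zero by (12).

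In the second case $y\ge C_0D/4\ge1/400$, so $M^*/V\ge872/481>25/16$. Then (12) gives $\sqrt{d_1/V}-\sqrt\tau>\sqrt\tau/4>b\ge b\sqrt\rho$. ♢

**Proof of Proposition 2.** Take $p=n$, standard Gaussian errors and $N(0,\gamma I)$ rows, so that $\Lambda=D=1/\omega=\gamma$ and we may take $\kappa^2=\gamma$. Let $d_0=0$, $\sqrt\tau=5b$ and $j\notin\mathcal B$. Set $\beta_l=\sqrt{d_1\log p/n}$ on $\mathcal B$ and zero elsewhere, and use any estimators satisfying Assumptions 3 and 4. Expansion (18) is available, since its derivation did not use (8) or (9).

(a) Let $\mathcal B=\{l\}$ and $d_1=C_0=1$, and let $\gamma$ be a small constant. The printed $M$ is $O(\gamma^3)$, so (12) holds. But (18) gives $|T_l|\le(\sqrt\gamma+o_p(1))\sqrt{\log p}$, so $l$ is missed with probability tending to one.

(b) Let $\gamma=1$, $|\mathcal B|=\lfloor n^{1/4}\rfloor$ and $\sqrt{d_1}=\sqrt\tau+1/4$. Now $M=M^*=1+256e^2C_0$, so (12) holds for a small constant $C_0$. By (15) and (16), uniformly in $l$,
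$$|\hat v_l-X_l|_n^2=|\hat v_l|_n^2-2+|X_l|_n^2\le81C_0+o_p(1),$$
and all entries of $\hat\Sigma-I$ are uniformly $o_p(1)$. For small $C_0$ and with probability tending to one, the $Z(\hat v_l)$ are therefore, given $\mathbf X$, jointly Gaussian with unit variances and correlations at most $1/2$.

Slepian's inequality [Ledoux and Talagrand (1991), Section 3.3] says that lowering the correlations of a centered Gaussian vector with unit variances makes its maximum stochastically larger. Compare $-Z(\hat v_l)$ with $(G_0+G_l)/\sqrt2$ for independent standard Gaussians $G_0,G_l$. This gives
$$\min_{l\in\mathcal B}Z(\hat v_l)\le-(1-o_p(1))\sqrt{\log|\mathcal B|}=-(1/2-o_p(1))\sqrt{\log p}.$$
At the minimizing index, (18) places $T_l/\sqrt{\log p}$ between $-b-o_p(1)$ and $\sqrt\tau-1/4+o_p(1)$. This index is missed with probability tending to one. ♢

### 6.4 Technical details in Section 4

The deviation bound in the next proof follows the argument of Plan and Vershynin (2014, Lemma 2.1).

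**Lemma 3.** *Under Assumption 5 there are a constant $c$ and a random variable $\Delta=O_p(\lambda)$ with the following property. For every $h\in\mathbb R^p$ there is $z\in\mathbb R^n$ such that*
$$\|z\|_\infty\le c\|h\|,\qquad\|n^{-1}\mathbf X^\top z-h\|_\infty\le c\Delta\|h\|.$$

**Proof of Lemma 3.** Define
$$\Delta=\sup_{\|a\|_1\le1}\big|n^{-1}\|\mathbf Xa\|_1-E|x_1^\top a|\big|.$$
With independent random signs $\zeta_i$, symmetrization and contraction [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12] give
$$E\Delta\le2E\sup_{\|a\|_1\le1}\Big|\frac1n\sum_i\zeta_i|x_i^\top a|\Big|\le4E\Big\|\frac1n\sum_i\zeta_ix_i\Big\|_\infty=O(\lambda).$$
The last step holds because each of the $p$ coordinates has sub-gaussian norm $O(n^{-1/2})$.

By Hölder's inequality, $E|W|\ge(EW^2)^{3/2}/(EW^4)^{1/2}$. Thus $E|x_1^\top a|\ge\|a\|/c$ with $c=4\kappa^2\Lambda^{-3/2}$, and
$$\|a\|/c\le n^{-1}\|\mathbf Xa\|_1+\Delta\|a\|_1\qquad\text{for all }a\in\mathbb R^p.$$
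The right side is the support function of the compact convex set
$$\{n^{-1}\mathbf X^\top z+y:\|z\|_\infty\le1,\ \|y\|_\infty\le\Delta\}.$$
This set therefore contains the Euclidean ball of radius $1/c$, and the claim follows by scaling. ♢

**Proof of Theorem 2.** Let $m=\max(|\mathcal B|,1)$ and $r=\sqrt m\,\lambda$, so that $mr\to0$. All bounds below are uniform over $A,A'\subseteq\mathcal B$.

Put $h_k=v_A^\top X_k/n$ for $k\in\mathcal B\setminus\{j\}$ and $h_k=0$ otherwise. Then $\|h\|=O_p(r)$ by (16). Take $z$ from Lemma 3 and let $w=v_A-z$. Up to an error $O_p(r\lambda)$ that is uniform in $k$, the number $w^\top X_k/n$ equals zero for $k\in\mathcal B\setminus\{j\}$ and equals $v_A^\top X_k/n$ for all other $k$. Since $\mathcal B^c\subseteq A^c$,
$$u_{j,A'}(w)=O_p(r\lambda),\qquad u_{j,(A')^c}(w)\le u_{j,A^c}(v_A)+O_p(r\lambda).$$
After multiplying $w$ by a factor $1+O_p(r\lambda)$, we have $w\in\mathcal V_j$ and, by (16),
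$$|w-v_A|_n=O_p(r),\qquad F_{A'}(w)\le F_A(v_A)+O_p(r).$$

As $A$ and $A'$ can be exchanged, the minimum values $F_A(v_A)$ and $F_{A'}(v_{A'})$ differ by $O_p(r)$. The function $F_{A'}$ is $|\cdot|_n^2$ plus a convex function, so
$$|w-v_{A'}|_n^2\le F_{A'}(w)-F_{A'}(v_{A'})=O_p(r).$$
Take $A'=\mathcal B$. Since $|v_{\mathcal B}|_n^{-1}=O_p(1)$ by Lemma 1, the differences $f_A=v_A/\|v_A\|-v_{\mathcal B}/\|v_{\mathcal B}\|$ satisfy
$$\max_{A\subseteq\mathcal B}\|f_A\|=O_p(\sqrt r). \tag{19}$$

There are at most $2^m$ vectors $f_A$, and each is a function of $\mathbf X$. With the convention $Z(0)=0$, Lemma 2 and a union bound give $\max_A|Z(f_A)|=O_p(\sqrt m)$. Hence
$$\max_{A\subseteq\mathcal B}|Z(v_A)-Z(v_{\mathcal B})|=\max_{A\subseteq\mathcal B}\|f_A\|\,|Z(f_A)|=O_p(\sqrt{mr})=o_p(1).$$

By Proposition 1, $\mathcal A\subseteq\mathcal B$ with probability tending to one, so $Z(\tilde v_j)=Z(v_{\mathcal B})+o_p(1)$. Moreover, (10) and (19) give $\|v_{\mathcal B}\|_\infty/\|v_{\mathcal B}\|\to0$ in probability. Lemma 2 now yields $Z(\tilde v_j)\xrightarrow{d}N(0,1)$, and (11) follows from (3), (17) and Assumption 4. ♢
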